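# Comparing Jacobi and Gauss–Seidel Parallel Iterations from Generic Initial Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monotone iteration in which a prescribed set of components is updated at each stage, and whose Jacobi version converges globally. The Jacobi version is known to fall behind by at most a bounded number of stages when it starts strictly above the solution and below a supersolution. We show that the supersolution is not needed. For strictly monotone, locally contracting mappings, we then ask whether the comparison holds for all initial conditions outside a Lipschitz hypersurface that depends on the schedule. It does if the derivative is Hölder continuous and irreducible at the solution. For a class of irreducible, underrelaxed, nonsmooth mappings, it does so for every schedule if and only if the Jacobi errors from above and from below have the same order.

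## 1. INTRODUCTION.

Consider solving $x=f(x)$, with $f$ monotone, on a machine that has one processor per component. The Jacobi method updates every component at every stage, while a parallel Gauss–Seidel method updates only some of them. For nonnegative linear iterations, Smart and White [1] showed that the second choice gains nothing in parallel time. Tsitsiklis [2] extended this to monotone $f$ and arbitrary update schedules: the Jacobi iterates trail by at most a constant number of stages, provided that $x^*<x(0)\le\bar x$, where $x^*$ is the solution and $f(\bar x)\le\bar x$. Comparisons concerning outdated information can be found in [3, 4].

The hypothesis of [2], like its mirror image, requires all components of the initial error to have the same sign. When the signs are mixed, errors can cancel and the comparison can fail. In this note we show that, for each fixed schedule and for strictly monotone, locally contracting mappings that are smooth and irreducible, such failures are confined to a Lipschitz hypersurface. Off the hypersurface we find the exact order of the error of a convergent trajectory, and we bound the cost of omitted updates from both sides. For a class of underrelaxed nonsmooth mappings that arises in dynamic programming, we give a necessary and sufficient condition for the same comparison. We also remove $\bar x$ from the result of [2] without adding any assumption.

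The closest results on generic initial conditions are those of Poláčik [5] and Mierczyński [6], who showed that typical convergent trajectories of smooth, autonomous, strongly monotone systems are eventually monotone. Our systems vary arbitrarily with time, and need not be strongly monotone or differentiable. We borrow the use of unordered exceptional sets from Hirsch [7] and Takáč [8], and the device of comparing one vector with an extremal multiple of another from Krasnosel'skii [9].

## 2. COMPARISON RESULTS.

Let $f:\Re^n\to\Re^n$, with $n\ge2$. A *schedule* $U$ is a sequence of sets $U(t)\subset\{1,\dots,n\}$, $t\ge0$. It defines the iteration

$$x_i^U(t+1)=\begin{cases}f_i\big(x^U(t)\big),& i\in U(t),\\ x_i^U(t),& i\notin U(t).\end{cases}\tag{1}$$

A *trajectory* is a sequence obeying Eq. (1) from some stage on. The superscript $J$ denotes the Jacobi schedule, which always updates all components. Unless stated otherwise, $x^J(0)=x^U(0)=x(0)$. Vector inequalities, including strict ones, are required in every component, and $e=(1,\dots,1)$. The following is the standing assumption of [2], and it is in force throughout.

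**Assumption 1:** a) There is a fixed point $x^*$ of $f$ to which every Jacobi sequence converges.
b) If $x\le y$, then $f(x)\le f(y)$.

**Proposition 1:** Let $x^J$ be a Jacobi sequence with any initial vector, and suppose that $x^J(s)\le x^U(0)$ for all $s\ge K$. Then $x^J(t+K)\le x^U(t)$ for all $t$. In particular, if $x^J(0)=x^U(0)>x^*$, there is an integer $K$, independent of $U$, such that

$$x^*\le x^J(t+K)\le x^U(t),\qquad\forall t\ge0.$$

[The same is true with all vector inequalities reversed.]

**Proof:** We show by induction on $t$ that $x^J(s)\le x^U(t)$ for *all* $s\ge t+K$. This is given for $t=0$. Assume it for $t$, and let $s\ge t+1+K$. If $i\notin U(t)$, then $x_i^J(s)\le x_i^U(t)=x_i^U(t+1)$. If $i\in U(t)$, then $x_i^J(s)=f_i(x^J(s-1))\le f_i(x^U(t))=x_i^U(t+1)$.

In the last assertion, $K$ exists because $x^J(s)\to x^*<x(0)$, and the lower bound follows from monotonicity. **Q.E.D.**

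Proposition 1 contains both propositions of [2]. (If $f(x(0))\le x(0)$, the Jacobi sequence is nonincreasing and we can take $K=0$.) For initial errors of mixed sign we use a further assumption.

**Assumption 2:** a) If $x<y$, then $f(x)<f(y)$.
b) For some weighted maximum norm, some $\beta\in(0,1)$ and some $r>0$, we have $\|f(x)-x^*\|\le\beta\|x-x^*\|$ whenever $\|x-x^*\|\le r$.

After translating and scaling the coordinates, we may assume that $x^*=0$ and that $\|\cdot\|$ is the maximum norm. Let $N=\{x:\|x\|\le r\}$; we are free to decrease $r$. Once a trajectory is in $N$, its norm is nonincreasing. Both $\le$ and $<$ are preserved by Eq. (1).

We say that $x(0)$ has *bounded lag* for $U$ if there is an integer $K$ such that

$$\|x^J(t+K)\|\le\|x^U(t)\|,\qquad\forall t\ge0.\tag{2}$$

For this it suffices that $\|x^J(t)\|\le C\|x^U(t)\|$ for some $C$ and all $t$. Indeed, once $x^J(t)\in N$ we have $\|x^J(t+K)\|\le\beta^KC\|x^U(t)\|$. For each of the finitely many earlier $t$, either $x^J(t)=0$, or $x^U(t)\neq0$ and Eq. (2) holds for large $K$. The same reasoning gives Eq. (2) in any other norm.

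A set is *unordered* if it has no two elements with $x<y$. If $\xi+se$ and $\xi'+s'e$ belong to such a set, where $\xi_n=\xi_n'=0$, then $|s-s'|\le\|\xi-\xi'\|$. An unordered set therefore lies in the graph of a Lipschitz function of $n-1$ variables. In particular, it is nowhere dense and has measure zero.

Fix $U$. An *ordered pair* consists of two trajectories $u,v$ starting at some stage $T$, with $u(T),v(T)\in N$ and $u(T)<v(T)$.

**Lemma 1:** Let Assumption 2 hold, and let $\sigma(t)$ be a bounded positive sequence. Suppose that one of the following is true.

(i) In every ordered pair, at least one member $x$ satisfies $\liminf_t\|x(t)\|/\sigma(t)>0$.

(ii) For every ordered pair there is some $c>0$ such that $v(t)-u(t)\ge c\sigma(t)e$ for all $t\ge T$.

Then the set $E=\{x(0):\inf_t\|x^U(t)\|/\sigma(t)=0\}$ is unordered.

**Proof:** We first show that (ii) implies (i). Let $w$ be the trajectory with $w(T)=(u(T)+v(T))/2$. Each of the relations $w(t)<0$ and $w(t)>0$ persists once it holds, so one of them never holds. If the first never holds, then for each $t$ some $w_i(t)$ is nonnegative, and (ii) for the pair $w,v$ gives $v_i(t)\ge c\sigma(t)$. If the second never holds, we use the pair $u,w$ in the same way.

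Now assume (i). A trajectory starting in $E$ enters $N$, because $\sigma$ is bounded. Two strictly ordered elements of $E$ would thus give rise to an ordered pair. The member provided by (i) never vanishes, since $0$ is a fixed point. Its infimum over all $t\ge0$ is then positive, a contradiction. **Q.E.D.**

We treat smooth mappings first.

**Assumption 3:** Near $0$, the mapping $f$ is continuously differentiable and $\|f'(x)-A\|\le L\|x\|^\alpha$, where $A=f'(0)$ and $\alpha\in(0,1]$. The matrix $A$ is irreducible and has spectral radius $\rho<1$.

Since $A$ is nonnegative, we can scale the coordinates by its Perron vector, so that $Ae=\rho e$. Assumption 2(b) is then automatic for small $r$. Let $z(t)$ be generated by the schedule $U$ and the linear mapping $z\mapsto Az$, with $z(0)=e$, and put $\zeta(t)=\|z(t)\|$.

Let $h$ be the period of $A$. We index its cyclic classes $C_k$ modulo $h$, so that $a_{ij}>0$ and $i\in C_k$ imply $j\in C_{k-1}$. An interval $I$ of stages is *deficient* if there is no integer $p$ such that $C_{s+p}\subset U(s)$ for all $s\in I$. Let $m(t)$ be the largest number of disjoint deficient intervals in $\{0,\dots,t-1\}$. When $h=1$, this is just the number of stages before $t$ that omit some component.

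**Proposition 2:** Let Assumptions 2(a) and 3 hold. There is some $\gamma>0$, depending only on $A$, such that the following statements hold for every schedule $U$.

a) For every $x(0)$ outside an unordered set $E_U$, there is some $c>0$ with $\|x^U(t)\|\ge c\zeta(t)$ for all $t$.

b) If $x^U(t)\to0$, there is some $C$ with $\|x^U(t)\|\le C\zeta(t)$ for all $t$.

c) We have $\rho^{\,t-\gamma m(t)+1}\le\zeta(t)\le\rho^{\,t-hm(t)-h+1}$ for all $t$.

Consequently, every $x(0)\notin E_U$ has bounded lag, and for some $C'$ depending on $U$ and $x(0)$,

$$\|x^J(t)\|\le C'\rho^{\gamma m(t)}\|x^U(t)\|,\qquad\forall t\ge0.\tag{3}$$

**Proof:** Fix $T$, and let $y(t)$, $t\ge T$, be the trajectory of the linear mapping with $y(T)=e$. If $Ay(t)\le y(t)$, then $Ay(t)\le y(t+1)\le y(t)$, and hence $Ay(t+1)\le y(t+1)$. By induction these inequalities hold for all $t\ge T$, and $0<y(t)\le e$.

Let $a$ be the smallest positive entry of $A$, and let $\kappa=a^{n-1}$. We have $y_i(t)\ge ay_j(t)$ whenever $a_{ij}>0$, so irreducibility gives

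$$y(t)\ge\kappa\|y(t)\|e.\tag{4}$$

Since $z(T)>0$, the ratio $\|y(t)\|/\zeta(t)$ lies between two positive constants.

Put $D=2/(\rho\kappa)$ and $\delta=\rho^{-\alpha}-1>0$. For $i\in U(t)$, write $s=y_i(t+1)$. Equation (4), and Jensen's inequality for the stochastic matrix $P=A/\rho$, give

$$2\|y(t)\|\le Ds,\qquad \sum_ja_{ij}y_j(t)^{1+\alpha}\ge(1+\delta)s^{1+\alpha}.\tag{5}$$

We decrease $r$ so that Assumption 3 holds on $N$, so that $Lr^\alpha D^{1+\alpha}\le\delta$, and so that $\theta=L(rD)^\alpha/a$ satisfies $\theta(2+\delta)\le\delta$.

We claim that every trajectory $u$ of $f$ with $u(T)\in N$ satisfies

$$|u_i(t)|\le r\big(2y_i(t)-y_i(t)^{1+\alpha}\big),\qquad\forall i,\ \forall t\ge T.\tag{6}$$

This holds at $T$, and in the induction step only the indices $i\in U(t)$ need attention. For such $i$, Eqs. (5) and (6) give $\|u(t)\|\le rDs$. Using $\|f(x)-Ax\|\le L\|x\|^{1+\alpha}$, we obtain

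$$|u_i(t+1)|\le r\big(2s-(1+\delta)s^{1+\alpha}\big)+L(rDs)^{1+\alpha}\le r\big(2s-s^{1+\alpha}\big).$$

This proves Eq. (6), and part (b) follows.

Next, let $u,v$ be an ordered pair, let $d=v-u$, and choose $c>0$ with $d(T)\ge2ce$. We claim that

$$d_i(t)\ge c\big(y_i(t)+y_i(t)^{1+\alpha}\big),\qquad\forall i,\ \forall t\ge T.\tag{7}$$

Assume this at $t$, and let $i\in U(t)$. Then $d_i(t+1)=\sum_jb_{ij}d_j(t)$, where $b_{ij}\ge0$ is the average of $\partial f_i/\partial x_j$ over the segment from $u(t)$ to $v(t)$. By Eq. (6), both endpoints have norm at most $rDs$. Hence $|b_{ij}-a_{ij}|\le L(rDs)^\alpha$, which implies $b_{ij}\ge(1-\theta s^\alpha)a_{ij}$. Since $s\le1$, Eq. (5) yields

$$d_i(t+1)\ge c(1-\theta s^\alpha)\big(s+(1+\delta)s^{1+\alpha}\big)\ge c\big(s+s^{1+\alpha}\big).$$

This proves Eq. (7). Together with Eq. (4), it verifies condition (ii) of Lemma 1 for $\sigma=\zeta$, and part (a) follows.

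For part (c), let $M$ be the matrix of the linear iteration over the stages $t_0,\dots,t_1-1$. We always have $\rho^{t_1-t_0}e\le Me\le e$. Consider a random walk that starts at $i$ and goes through the stages $s=t_1-1,\dots,t_0$, in this order. It moves according to $P$ if its position is in $U(s)$, and it waits otherwise. If $W$ is the number of waits, expanding the matrix product gives

$$(Me)_i=\rho^{t_1-t_0}\,\mathrm E\big[\rho^{-W}\big].$$

By the convergence theorem for irreducible finite Markov chains [10], there are $q_0$ and $\pi\in(0,1]$ such that $(P^q)_{ij}\ge\pi$ whenever $q\ge q_0$, $i\in C_k$ and $j\in C_{k-q}$.

Suppose that the stages under consideration consist of a deficient interval $I$ followed by at least $q_0$ further stages, and let $i\in C_k$. Taking $p=k-t_1+1$ in the definition of deficiency, we find $s\in I$ and $j\in C_{k-q}\setminus U(s)$, where $q=t_1-1-s\ge q_0$. The probability that $W=0$ is at most the probability that an ordinary $P$-chain started at $i$ is not at $j$ after $q$ steps. This is at most $1-\pi$. Therefore

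$$Me\ge\Lambda\rho^{t_1-t_0}e,\qquad \Lambda=1+\pi(\rho^{-1}-1)\in(1,\rho^{-1}].$$

This estimate applies to the span of any $q_0+1$ successive disjoint deficient intervals. Thus $\zeta(t)\ge\rho^t\Lambda^{\lfloor m(t)/(q_0+1)\rfloor}$. The lower bound in (c) follows, with $\gamma$ defined by $\rho^{-\gamma(q_0+1)}=\Lambda$.

Suppose instead that $\{t_0,\dots,t_1-1\}$ is not deficient, and let $p$ be a corresponding integer. With $T=t_0$, induction gives $y_i(s+1)\le\rho^{s+1-t_0}$ for $i\in C_{s+p}$ and $t_0\le s<t_1$. The sequence $y$ is nonincreasing, and any $h$ consecutive stages cover all the classes. Hence $\|M\|\le\rho^{t_1-t_0-h+1}$, a bound that is trivial if $t_1-t_0<h$.

By repeatedly removing a longest nondeficient initial interval and the stage after it, we split $\{0,\dots,t-1\}$ into $m'\le m(t)$ single stages and $m'+1$ nondeficient, possibly empty, intervals. So $\zeta(t)\le\rho^{t-m'-(m'+1)(h-1)}$, which gives the upper bound in (c).

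Finally, part (b) for the Jacobi schedule reads $\|x^J(t)\|\le C\rho^t$. With (a) and (c), this gives Eq. (3). **Q.E.D.**

Proposition 2 shows that the nonlinear terms and the signs of the initial error affect a generic convergent trajectory only through a bounded factor. Such a trajectory keeps within a constant factor of the Jacobi error if and only if $m(t)$ is bounded. It satisfies $\|x^U(t)\|^{1/t}\to\rho$ if and only if $m(t)=o(t)$.

Without differentiability, the speed of the Jacobi iteration may depend on the side from which it approaches the solution. Writing $f^t$ for the $t$-fold iterate, let

$$J_+(t)=\|f^t(re)\|,\qquad J_-(t)=\|f^t(-re)\|.$$

The next result shows that, for the following class of mappings, this is the only obstacle.

**Assumption 4:** There are constants $L\ge1$ and $b\in(0,1)$ with the following properties.

a) The mapping $f$ is Lipschitz on $N$, with constant $L$.

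b) For $x\in N$ and $\lambda\in[0,1]$, we have $\|f(\lambda x)-\lambda f(x)\|\le(1-\lambda)\,\epsilon(\|x\|)\,\|x\|$, where $\epsilon$ is nondecreasing and $\epsilon(s)\to0$ as $s\to0$.

c) For $x\le y$ in $N$, we have $f(y)-f(x)\ge b(y-x)$.

d) For each nonempty proper subset $S$ of $\{1,\dots,n\}$, there is an index $i=i(S)\notin S$ such that $f_i(y)-f_i(x)\ge b\min_{j\in S}(y_j-x_j)$ for all $x\le y$ in $N$.

Part (b) is a form of semismoothness (cf. [11]). It holds whenever the derivative of $\lambda\mapsto f(\lambda x)$ varies by $o(\|x\|)$ over $[0,1]$. In particular, it holds for continuously differentiable mappings and for piecewise affine ones. Part (c) is supplied by underrelaxation, and part (d) expresses irreducibility.

**Proposition 3:** Let Assumptions 2 and 4 hold.

a) For every $U$, and every $x(0)$ outside an unordered set $E_U$, there is some $c>0$ such that $\|x^U(t)\|\ge c\min\{J_+(t),J_-(t)\}$ for all $t$.

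b) If $J_+/J_-$ and $J_-/J_+$ are both bounded, then for every $U$, every $x(0)\notin E_U$ has bounded lag.

c) Otherwise, there is a schedule for which bounded lag fails on a nonempty open set of initial conditions.

**Proof:** Assumptions 2(b) and 4(c) give

$$bJ_\pm(t)\le J_\pm(t+1)\le\beta J_\pm(t).\tag{8}$$

Suppose that a trajectory $x$ is strictly positive at some stage. We apply Prop. 1 from that stage on, with the Jacobi sequence $f^t(re)$, and use Eq. (8). This and the symmetric argument show that

$$\begin{aligned}x(t_0)>0\text{ for some }t_0&\ \Longrightarrow\ \liminf_t\|x(t)\|/J_+(t)>0,\\ x(t_0)<0\text{ for some }t_0&\ \Longrightarrow\ \liminf_t\|x(t)\|/J_-(t)>0.\end{aligned}\tag{9}$$

We prove (a) by applying Lemma 1 with $\sigma=\min\{J_+,J_-\}$. Divide the stages into consecutive *rounds*, each ending as soon as every component has been updated in it. There may be a last, infinite round. Group the rounds into *blocks* of $n$, and let $R(t)$ be the number of blocks completed before stage $t$. Let $u,v$ be an ordered pair, and let $d=v-u$.

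Consider a finite interval of stages within one round, and suppose that $d\ge\delta e$ at its start, where $\delta>0$. Some component $i_1$ is not updated in the interval, except possibly at its last stage. Define $i_{j+1}=i(\{i_1,\dots,i_j\})$ for $1\le j<n$. By Assumption 4(d), the inequalities $d_{i_j}\ge b^{j-1}\delta$ are preserved until the last stage. By Assumption 4(c), the last stage costs at most another factor of $b$. Hence, over any interval within a block,

$$\min_id_i\ \text{ is multiplied by at least }\ q=b^{n^2}.\tag{10}$$

We distinguish two cases.

*(i) Suppose that $R(t)/t\to0$.* By Eq. (10), there are positive constants $c,c'$ with $d(t)\ge cq^{R(t)}e\ge c'\beta^te$. Since $\sigma(t)\le r\beta^t$, condition (ii) of Lemma 1 holds.

*(ii) Suppose that $R(t)/t\not\to0$.* Let $\ell_k$ be the length of the $k$th block. There is an integer $H$ such that

$$\ell_1+\dots+\ell_k\le Hk\quad\text{for infinitely many }k.\tag{11}$$

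We show that $u(t)<0$ or $v(t)>0$ at some stage. By Eq. (9), this will verify condition (i) of Lemma 1.

Let $\Phi_k$ be the mapping carried out by block $k$, and write $\ell=\ell_k$. For $x\le y$ in $N$,

$$b^\ell\|y-x\|e\le\Phi_k(y)-\Phi_k(x)\le L^\ell\|y-x\|e.\tag{12}$$

The upper bound follows from Assumption 4(a). For the lower bound, consider the set of components in which the difference after $j$ stages is at least $b^j\|y-x\|$. It is initially nonempty. It never loses an element, by Assumption 4(c). Until it is full, it gains an element in each round, by Assumption 4(d).

Also, for $x\in N$ and $\lambda\in[0,1]$,

$$\|\Phi_k(\lambda x)-\lambda\Phi_k(x)\|\le\ell L^\ell(1-\lambda)\,\epsilon(\|x\|)\,\|x\|,\tag{13}$$

because each stage multiplies the discrepancy by at most $L$ and adds at most $(1-\lambda)\epsilon(\|x\|)\|x\|$.

Assume now that neither $u(t)<0$ nor $v(t)>0$ ever holds. For blocks starting after $T$, let $u_k,v_k$ be the values of $u,v$ at the start of block $k$. Then neither $u_k<0$ nor $u_k\ge0$ holds, and in particular $u_k\ne0$. Each round multiplies the norm by at most $\beta$, so $\|u_k\|$ decreases to zero.

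Write $u_k=u_k^+-u_k^-$ for the decomposition into positive and negative parts. We apply Eq. (12) to compare each of $u_k^+$ and $-u_k^-$ with $0$ and with $u_k$. This gives

$$\big(b^\ell\|u_k^+\|-L^\ell\|u_k^-\|\big)e\le\Phi_k(u_k)\le\big(L^\ell\|u_k^+\|-b^\ell\|u_k^-\|\big)e.\tag{14}$$

Since $u_{k+1}=\Phi_k(u_k)$ is neither strictly positive nor strictly negative,

$$\min\{\|u_k^+\|,\|u_k^-\|\}\ge(b/L)^\ell\|u_k\|.\tag{15}$$

We measure the separation of the two trajectories in two ways:

$$\eta_k=\max\{\eta\in[0,1]:v_k\ge(1-\eta)u_k\},\qquad Q_k=\frac{\min_i(v_k-u_k)_i}{\|u_k\|}.$$

We have $v_k\ge u_k+Q_k\|u_k\|e$, and $v_k$ is not strictly positive. Hence $Q_k\le1$ and $v_k\ge(1-Q_k)u_k$. Using Eq. (10) as well, we get

$$0<Q_k\le\eta_k\le1,\qquad Q_{k+1}\ge qQ_k.\tag{16}$$

The inequalities $v_k\ge u_k$ and $v_k\ge(1-\eta_k)u_k$ together imply

$$v_k-u_k\ge\eta_ku_k^-,\qquad v_k-(1-\eta_k)u_k\ge\eta_ku_k^+.$$

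Let $g(\ell)=\frac12(b^2/L)^\ell$. The first of these inequalities, with Eqs. (12) and (15), gives

$$Q_{k+1}\ge2g(\ell_k)\eta_k.\tag{17}$$

The second, with Eqs. (12), (13) and (15), gives

$$v_{k+1}\ge(1-\eta_k)u_{k+1}+\big(2g(\ell)-\ell L^\ell\epsilon(\|u_k\|)\big)\eta_k\|u_k\|e.$$

If $\ell L^\ell\epsilon(\|u_k\|)\le g(\ell)$, the last term is at least $g(\ell)\eta_k\|u_{k+1}\|e$. In that event $g(\ell)\eta_k\le1-\eta_k$, since otherwise $v_{k+1}>0$. Moreover, $v_{k+1}\ge(1-\eta_k-g(\ell)\eta_k)u_{k+1}$. Because $\|u_k\|\to0$, we conclude that for any fixed $B'$,

$$\eta_{k+1}\ge\big(1+g(\ell_k)\big)\eta_k\quad\text{for all sufficiently large $k$ with }\ell_k\le B'.\tag{18}$$

It remains to show that the long blocks cannot undo this growth. Let $G=\log(1+g(2H))$. Choose first $B\ge2H$, and then $B'\ge B$, so that

$$\frac HB\log\frac1q\le\frac G8,\qquad\frac H{B'}\log\frac1{g(B)}\le\frac G8.$$

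By Eq. (11), infinitely many blocks have length at most $2H$. Fix such a block $k_0$, late enough for Eq. (18) to apply from $k_0$ on. Let $k_1>k_0$ satisfy the inequality in Eq. (11).

Split the blocks $k_0,\dots,k_1$ into groups, each consisting of one block $k$ of length at most $B$ followed by $p\ge0$ blocks longer than $B$. If no block of the group is longer than $B'$, Eq. (18) gives $\eta_{k+p+1}\ge(1+g(\ell_k))\eta_k$. For any other group, Eqs. (16) and (17) give

$$\eta_{k+p+1}\ge q^pQ_{k+1}\ge q^pg(B)\big(1+g(\ell_k)\big)\eta_k.$$

Among the first $k_1$ blocks, at most $k_1/2$ are longer than $2H$, at most $Hk_1/B$ are longer than $B$, and at most $Hk_1/B'$ are longer than $B'$. Multiplying the estimates for all the groups, we obtain

$$\log\eta_{k_1+1}\ge\log\eta_{k_0}+\Big(\frac{k_1}2-k_0\Big)G-\frac{k_1G}8-\frac{k_1G}8.$$

For large $k_1$ this contradicts $\eta_{k_1+1}\le1$. Part (a) is proved.

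For part (b), choose $T$ with $x^J(T)\in N$. Monotonicity and Eq. (8) give $\|x^J(t)\|\le b^{-T}\max\{J_+(t),J_-(t)\}$ for $t\ge T$. By part (a), the ratio $\|x^J(t)\|/\|x^U(t)\|$ is bounded, which implies bounded lag.

For part (c), we may assume that $J_+/J_-$ is unbounded, replacing $f(x)$ by $-f(-x)$ if necessary. Choose $\delta>0$ with $4\delta L^n<b^nr$, and consider the open set

$$r/2<x_1(0)<r,\qquad-2\delta<x_j(0)<-\delta\quad(j\ge2).$$

A block of the Jacobi schedule has length $n$, and Eq. (14) is valid for any vector in $N$. Thus $x^J(n)>0$, and Eq. (9) gives $\|x^J(t)\|\ge cJ_+(t)$ for some $c>0$ and all large $t$.

Let $U$ update only component 1 during the first $T>r/(b\delta)$ stages, and all components afterwards. For $t<T$, compare $x^U(t)$ with $(x_1^U(t)^+,0,\dots,0)$. Assumption 4(d) for $S=\{2,\dots,n\}$ and Assumption 2(b) give $x_1^U(t+1)\le x_1^U(t)^+-b\delta$. Hence $-re\le x^U(T)<0$, and $\|x^U(t)\|\le b^{-T}J_-(t)$ for $t\ge T$. Equation (2) would now imply $cb^KJ_+(t)\le b^{-T}J_-(t)$ for all large $t$, which is impossible. **Q.E.D.**

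## 3. APPLICATIONS.

Let $f$ satisfy the hypotheses of Prop. 2, and consider a Gauss–Seidel schedule that cycles through $\chi\ge2$ disjoint color classes. If no interval is deficient, a single $p$ satisfies $C_{s+p}\subset U(s)$ for all $s$. Then $U(s)$ meets $U(s+h)$, so $\chi$ divides $h$. Otherwise $m(t)$ grows linearly, and Prop. 2 gives $\liminf_t\|x^U(t)-x^*\|^{1/t}>\rho$ outside an unordered set. The Gauss–Seidel rate is therefore strictly worse whenever $A$ is primitive, and whenever $A$ has a symmetric sparsity pattern and $\chi\ge3$. In the linear case this is in line with the classical theory of consistent orderings [12].

In discounted dynamic programming and discounted zero-sum stochastic games, $f$ is monotone and $f(x+se)=f(x)+\beta se$ for all real $s$, where $\beta\in(0,1)$. Such a mapping is a maximum norm contraction and satisfies Assumptions 1 and 2. If $v(T)\ge u(T)+\delta e$ with $\delta>0$, induction gives $v(t)\ge u(t)+\delta\beta^{t-T}e$. Lemma 1 thus applies with $\sigma(t)=\beta^t$, while the Jacobi error is $O(\beta^t)$. For every schedule, we obtain bounded lag outside an unordered set. No smoothness, irreducibility or underrelaxation is needed here.

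The situation is different for stochastic shortest path problems. Consider the underrelaxed value iteration

$$f_i(x)=(1-\omega)x_i+\omega\min_a\Big\{c_i(a)+\sum_jp_{ij}(a)x_j\Big\},\qquad0<\omega<1,$$

with finitely many actions $a$ at each nonterminal state $i$. Suppose that for every policy $\mu$, the substochastic matrix $P_\mu$ is irreducible and has spectral radius less than 1. Let $A_\mu=(1-\omega)I+\omega P_\mu$.

In any family of policies obtained by choosing actions independently at the different states, a policy of largest spectral radius $\rho_{\max}$ has a Perron vector $w$ with $\max_\mu A_\mu w=\rho_{\max}w$. Otherwise, changing one action would increase the spectral radius. The same is true with minima in place of maxima. Applied to all policies, this shows that $f$ is a weighted maximum norm contraction, and Assumptions 1 and 2 hold.

Near $x^*$ we have $f(x)-x^*=\min_\mu A_\mu(x-x^*)$, where $\mu$ now ranges over the optimal policies. Assumptions 4(a)–(c) follow. Assumption 4(d) holds too: if each state outside $S$ had an action with no transition into $S$, some $P_\mu$ would be reducible. Applying the preceding observation to the optimal policies, we see that $J_+(t)$ has order $\rho_{\min}^t$ and $J_-(t)$ has order $\rho_{\max}^t$. By Prop. 3, *bounded lag holds almost everywhere for every schedule if and only if all optimal policies have the same spectral radius.*

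We close with three examples that show the limits of these results. First, the exceptional set cannot be dropped, and it must depend on $U$. Let $f(x)=\frac13(x_1+x_2)e$ on $\Re^2$, which satisfies all four assumptions. If $x_1(0)+x_2(0)\ne0$, the Jacobi error has order $(2/3)^t$. A schedule with $U(0)=\{1\}$ and $U(1)=\{1,2\}$ sends the whole line $x_1+4x_2=0$ to the solution. Moreover, if $x_1(0)x_2(0)<0$, always updating a component of largest absolute value preserves $x_1x_2\le0$ and divides the norm by at least 3 every two stages. Since $1/3<4/9$, almost every initial condition of mixed sign is exceptional for some schedule.

Second, irreducibility cannot be dropped from Prop. 2 or Prop. 3(b), even for linear mappings. Let $f(x)=\frac12(x_1+x_2+x_3,\,x_2,\,x_3)$, and let $0<x_2(0)<-x_3(0)<2x_2(0)$. The Jacobi error has order $t2^{-t}$. Let $U$ update everything, except that at stage $k!$, $k\ge1$, it omits component 2 if $k$ is odd and component 3 if $k$ is even. With $y(t)=2^tx^U(t)$, we have $y_1(t+1)=y_1(t)+y_2(t)+y_3(t)$. For $k!<t\le(k+1)!$, the increment is constant, has order $2^{k/2}$, and has sign $(-1)^{k+1}$. For large $k$, the sum of these increments dominates $|y_1(k!+1)|=O(2^{k/2}k!)$. Hence $y_1$ changes sign at some stage $t_k\ge k!$ at which $\|y(t_k)\|=O(2^{k/2})=o(t_k)$. Bounded lag therefore fails on an open set.

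Third, Assumption 4(c) cannot be dropped from Prop. 3(b). Let $\phi(x)$ be the median of $0$, $\min_ix_i$ and $\max_ix_i$, and let

$$f(x)=\tfrac1{10}(x_2+x_3,\,x_1,\,x_2)+\tfrac12\phi(x)e.$$

This mapping is odd, so $J_+=J_-$, and it meets every other hypothesis of Prop. 3. For $x(0)$ near $(1,0,0)$ we have $x^J(4)>0$, so the Jacobi error is at least a positive multiple of $2^{-t}$. If also $x_2(0)<0$, and $U$ alternates between $\{3\}$ and $\{1,2\}$, then $x_1$ and $x_2$ always have opposite signs and $\phi$ vanishes. Each pair of stages multiplies the norm by at most $0.11<1/4$, and bounded lag again fails on an open set.

Finally, all of our comparisons count parallel stages and, as in [2], presuppose one processor per component. The lag in Prop. 1 is independent of the schedule, whereas the lag in Props. 2 and 3 may depend on both the schedule and the initial condition.
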